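# The sandwich gap of motif-oriented influence maximization over all motifs of an undirected network

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization (MOIM)* seeks $k$ seeds that activate at least $t$ members of as many small connected groups as possible. Its sandwich algorithm maximizes the number of groups that are merely touched. The known bound on the resulting loss can be of order $n^{t-1}$ on $n$ nodes. We study the true gap between touched and activated groups when the targets are all connected groups of a fixed size $r$ in an undirected graph, under the linear threshold model with weights $1/\text{degree}$. We determine the worst-case gap up to logarithmic factors whenever $t\ge r/3$, which covers majority and unanimity. It is $\tilde\Theta(n^{1/3})$ for pairs, $\tilde\Theta(n^{1/2})$ for two of three, and $\tilde\Theta(n^{2/3})$ for three of three. For every $t\ge2$ the exponent is below $\frac23(t-1)$. The corresponding approximation ratios are attained by a greedy algorithm that never lists a motif.

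## 1 Introduction

Many purchases are decided by groups. A few friends choosing a restaurant may follow one recommendation, take a vote, or insist on agreement. Zhou, Cao, Liao and Mao [1] model such a customer as a motif: a strongly connected set of users that counts once $t$ of them are active. The objective is not submodular, so their algorithm LBMOIM maximizes the expected number of motifs with at least one active member. They bound the loss by $1/\tau$, where $\tau$ is the least product of $t-1$ edge weights along a tree in a motif.

For an arbitrary target set this bound can be sharp. Take a path of $r$ nodes, attach about $n/r$ leaves to each, and use weights $1/\text{degree}$. A seed at one end touches the path, but activates $t$ of its nodes with probability $\Theta(n^{-(t-1)})$.

A restaurant, however, welcomes any connected group, and the experiments in [1] draw their targets at random from such groups. This suggests a question. *If every motif of an undirected network is a customer, what fraction of the touched motifs must a cascade win?*

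Under the linear threshold model with weights $1/\text{degree}$, we answer this up to logarithmic factors for each fixed motif size $r$ and threshold $t\ge r/3$. The table gives the exponent of $n$ in the worst-case ratio of touched to activated motifs.

| $(r,t)$ | (2,2) | (3,2) | (3,3) | (4,2) | (4,3) | (4,4) |
|---|---|---|---|---|---|---|
| Bound from $\tau$ | 1 | 1 | 2 | 1 | 2 | 3 |
| True exponent | 1/3 | 1/2 | 2/3 | 5/9 | 1 | 6/5 |

The improvement comes from a conservation law: in expectation, the active set contains at least half as many edges as the total degree of the seeds. A cascade can touch far more edges only by occasionally becoming large, and a large cascade cannot avoid its own neighbors. For pairs and one seed, the law becomes an exact formula in terms of the first loop of a random walk.

## 2 Related work

*Node-level influence maximization.* Kempe et al. [2] proved submodularity and the live-edge representation that we use. Reverse reachable (RR) sets make their greedy algorithm fast [3, 4]. Our undirected model is studied by Lim et al. [5], who express activation probabilities as sums over paths, and by Schoenebeck et al. [6], who analyze greedy through random walks stopped at their first repeat. These results concern the activation of single nodes.

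*Group-level influence maximization.* The sandwich strategy is due to Lu et al. [7]. Wang et al. [8] applied it to edges with two active ends, which is our case $r=2$, and Zhu et al. [9] applied it to general groups. Their guarantees are data-dependent. Nguyen et al. [10] related general groups to densest subgraphs and gave ratios that decay with the budget or the number of groups. Reinforcement learning has recently been applied to a profit version of MOIM [11]. The bound $1/\tau$ of [1] is the best a priori bound on the gap that we know of.

Our contributions are: (a) an upper bound on the gap over all motifs that does not involve $\tau$; (b) graphs attaining its exponent for $t\ge r/3$; and (c) an exact formula for the pair influence of a seed. The proofs borrow Pósa's path rotation [12], exploration martingales as used for critical random graphs [13], and the comparison of trees with stars in the spirit of Sidorenko [14].

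## 3 Problem definition

Let $G=(V,E)$ be a simple undirected graph with at most $n$ nodes. Write $d_v$ for the degree of $v$, $d_U(v)$ for its number of neighbors in $U$, and $\mathrm{vol}(U)=\sum_{v\in U}d_v$. Let $P$ be the transition matrix of simple random walk.

**Cascade model.** Each node independently draws $\theta_v$ uniformly from $\{1,\dots,d_v\}$. The seeds $S$ are active, and any other node $v$ becomes active once $\theta_v$ of its neighbors are. Let $A$ be the final active set and $h_v=\Pr[v\in A]$.

By [2, Claim 2.6], $A$ has the same law in the following description. Each non-seed independently *picks* a uniform neighbor, and $v\in A$ if following the picks from $v$ leads to $S$. We call the nodes so visited the *path of $v$*.

**Definition 1 (Motif influence).** Fix $r\ge2$. A motif is a set of $r$ nodes inducing a connected subgraph. $F_t(S)$ is the expected number of motifs with at least $t$ nodes in $A$.

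Thus $F_1$ is the upper bound $\bar f$ that LBMOIM maximizes. Components with fewer than $r$ nodes contain no motif, and we delete them.

**Problem Definition 1 (Sandwich gap).** For $2\le t\le r$, determine $\Gamma_{r,t}(n)$, the maximum of $F_1(S)/F_t(S)$ over all such $G$ and all nonempty $S$.

Our bounds use the exponent

$$
\gamma=\begin{cases}\dfrac{(t-1)(2r-3)}{3r+t-5}&\text{if } t<r\text{ or }r=2,\\[3mm] \dfrac{(r-1)(r-2)}{2r-3}&\text{if } t=r\ge3.\end{cases}
$$

Throughout,

$$a=t-1,\qquad b=r-t,\qquad q=a+b=r-1,\qquad H_j(S)=\sum_v h_vd_v^{\,j}.$$

Constants in $O$, $\lesssim$ and $\gtrsim$ depend only on $r$, and a tilde hides a factor $(\log n)^{O(1)}$. We assume that $n$ is large.

## 4 Worst-case analysis of the gap

A *lasso* is a simple path $v_0,\dots,v_p$ whose only seed is $v_0$, together with an index $l<p$ such that $v_l\sim v_p$. We allow $l=p-1$. Its *weight* is $\prod_{i=1}^p1/d_{v_i}$, the probability that $v_p,\dots,v_0$ is the path of $v_p$.

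**Lemma 1 (Rotation).** For every node $v$,

$$\mathbb E\,\#\{u\sim v:\ u,v\in A,\ u\text{ is not on the path of }v\}$$

is at least the total weight of the lassos with $v\in\{v_l,\dots,v_{p-1}\}$. Equality holds if $|S|=1$.

*Proof.* Take a lasso with $v=v_i$ and $l\le i<p$, and put $u=v_{i+1}$. Consider the event that $v_j$ picks $v_{j-1}$ for $1\le j\le i$, that $v_j$ picks $v_{j+1}$ for $i<j<p$, and that $v_p$ picks $v_l$. Its probability is the weight of the lasso. It specifies the paths of $v$ and $u$, which first meet at $v_l$.

Conversely, each pair of meeting paths from $v$ and a neighbor $u$, with $u$ off the path of $v$, comes from exactly one lasso. With one seed, all paths meet. □

**Theorem 1 (Pairs and the first loop).** Let $r=2$ and $S=\{s\}$. Run simple random walk from $s$ until the first time $\rho$ that it repeats a node. Let $\lambda\ge2$ be the length of the loop just closed. Then

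$$H_1(S)=d_s\,\mathbb E\rho,\qquad F_2(S)=\tfrac12d_s\,\mathbb E\lambda .$$

*Proof.* A simple path $s=v_0,\dots,v_p$ contributes $d_{v_p}\prod_{i\ge1}1/d_{v_i}$ to $H_1$. This is $d_s$ times the probability that the walk begins with that path. Hence $H_1=d_s\sum_{p\ge0}\Pr[\rho>p]$.

The quantity $2F_2$ is the expected number of ordered adjacent pairs $(v,u)$ in $A$. Those with $u$ on the path of $v$ count each lasso once, through $(v,u)=(v_p,v_l)$. By Lemma 1 the others count it $p-l$ times. The total $p-l+1$ is the length of its loop, and its weight is $d_s$ times the probability that the walk begins $v_0,\dots,v_p,v_l$. □

**Theorem 2 (Lower bound on the gap).** Let $2\le t\le r$. If $t\ge r/3$, then $\Gamma_{r,t}(n)=\tilde\Omega(n^\gamma)$. If $t<r/3$, then $\Gamma_{r,t}(n)=\tilde\Omega(n^{3(t-1)/5})$.

*Proof.* **Case 1 ($r=2$).** Take the Hamming graph on $\{1,\dots,m\}^3$, in which triples are adjacent if they differ in one coordinate. It has $n=m^3$ nodes and degree $d=3(m-1)$.

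The nontrivial eigenvalues of $P$ are $1-im/d$ for $i=1,2,3$, all at most $2/3$ in absolute value. Each row of $P$ has squared norm $1/d$. Hence

$$P^j(u,v)\le 1/n+(2/3)^{j-2}/d\qquad(j\ge1).$$

A union bound over pairs of times gives $\Pr[\rho\le d/10]\le d^2/(100n)+3/10\le1/2$. So $\mathbb E\rho\gtrsim d$.

Each step after the first backtracks with probability $1/d$, so $\mathbb E\rho\le d+1$. If the first loop begins at time $l$ and has length $c$, then $\rho>l$, the first half of the loop does not backtrack, and the second half ends at a prescribed node. Therefore

$$\mathbb E\lambda\le\mathbb E\rho\sum_{c\ge2}c\Big(1-\frac1d\Big)^{\lfloor c/2\rfloor-1}\Big(\frac1n+\frac{(2/3)^{\lceil c/2\rceil-2}}d\Big)\lesssim d\Big(\frac{d^2}n+\frac1d\Big)\lesssim1 .$$

Since $F_1\ge H_1/2$, Theorem 1 gives $F_1/F_2\gtrsim n^{1/3}$.

**Case 2 ($r\ge3$).** Let $x,R,D$ be powers of two with $x^3\le R\le D$ and $K=\log_2(R/x^2)>r$. Build a graph as follows.

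- Take $D/R$ complete 4-ary trees of height $K$.
- Replace each vertex at height $i$ by a *class* of $2^ix^2$ pairwise nonadjacent *tree nodes*. Replace each edge by a complete bipartite graph.
- Join the only seed $s$ to all nodes at height $K$, so that $d_s=D$.
- Split each class at height $0$ into $x$ bundles of $x$ *ports*. Join each bundle completely to its own new clique of $x^2$ nodes.

The classes of size $m$ hold $DR/m$ nodes in total, and the cliques hold $DR/x$. So $n=\Theta(DR/x)$. A node in a class $Q$ has degree between $|Q|$ and $4|Q|$, and adjacent non-seeds have degrees within a constant factor. Counting stars at $s$ gives $F_1\ge\binom Dq$. We will prove

$$F_t=\tilde O\big(D^qR^{-a}+Dx^{2q-1}+DR^{b-1}\big).\tag{1}$$

*Paths are short.* Run a random walk from a tree node, stopped at $s$. Between heights $0$ and $K$ its height is a symmetric walk. So with constant probability it reaches $s$ or enters a clique within $O(K^2)$ steps.

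If $x=1$, the next step after entering a clique repeats a node. If $x\ge2$, the walk stays in the clique for $2x$ steps with probability at least $(1-1/x)^{2x}\ge1/16$. Given this, it repeats a node with probability at least $1-(1-1/x)^x\ge1-1/e$.

Thus, with $\ell=\lceil\log^4n\rceil$, a walk visits more than $\ell$ tree nodes before reaching $s$ or repeating with probability $n^{-\omega(1)}$. At a cost of $o(1)$ in $F_t$, we may count only active nodes whose paths have at most $\ell$ tree nodes. Each visit to a tree node is followed by $s$ with probability at most $1/R$. Hence $h_v=\tilde O(1/R)$ for $v\ne s$.

*Given nodes are rarely hit.* Start the walk uniformly in a class $Q$, and record only its visits to tree nodes. For each $j$ and each tree node $w$,

$$\Pr[\text{visit }j\text{ is at }w]\le\min\Big\{\frac4{d_w},\frac{d_w}{|Q|^2}\Big\}\le\frac2{|Q|}.\tag{2}$$

The first bound holds because the automorphisms preserving every class are transitive on the class of $w$. For the second, the recorded chain $\hat P$ is reversible with respect to the degrees, so $\sum_{u\in Q}\hat P^j(u,w)=\sum_{u\in Q}\hat P^j(w,u)d_w/d_u\le d_w/|Q|$. The last bound is the geometric mean of these two.

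*Counting motifs.* Each activated motif is the image of an embedded $r$-node tree $T$ with $t$ marked nodes mapped into $A$. We root $T$ at a marked node, choosing $s$ whenever the motif contains it.

Suppose the root is mapped to $v$. The $T$-indexed random walk maps each child to a uniform neighbor of its parent's image. It produces a given such embedding with probability $\gtrsim d_v^{-q}$. There are $O(1)$ marked rooted trees, so it suffices to bound $\sum_vd_v^q\pi_v$ for each. Here $\pi_v$ is the probability that the walk from $v$ avoids $s$ outside the root and that all marks are active with short paths.

If $v$ is in a clique or at height at most $r$, use $\pi_v\le h_v$. These roots contribute $\tilde O(Dx^{2q-1})$.

Otherwise let $m$ be the size of the class of $v$, with $m=R$ for $v=s$. Reveal the $T$-indexed walk from the root outward, and reveal the path of each mark when it is reached. Given the past and its own class, each new mark is uniform in that class, which has size $\Theta(m)$. Its picks follow a simple random walk until they repeat a node, reach $s$, or meet an earlier path.

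The earlier paths contain at most $t\ell$ tree nodes. They also meet at most $t\ell$ cliques, which can be entered only through at most $t\ell x$ ports of degree $3x^2$. By (2), the new mark is active with a short path with conditional probability at most

$$\ell\cdot O\Big(\frac1R+\frac{t\ell}m+\frac{t\ell x^3}{m^2}\Big)=\tilde O\Big(\frac1m+\frac{x^3}{m^2}\Big).$$

So $s$ contributes $\tilde O(D^qR^{-a})$, and the classes of size $m$ contribute

$$\tilde O\big(Dm^{q-1}(1/m+x^3/m^2)^a\big).$$

For $m\ge x^3$ this is $\tilde O(Dm^{b-1})=\tilde O(D+DR^{b-1})$. For $x^2\le m\le x^3$ it is $\tilde O(Dx^{3a}m^{b-1-a})$. That expression is monotone in $m$, and at $m=x^2$ it equals $Dx^{a+2b-2}\le Dx^{2q-1}$. This proves (1).

*Parameters.* If $t=r$, take $x=1$ and $R=\Theta(D^{(q-1)/q})$. Then $F_t=\tilde O(D)$ and $n=\Theta(D^{(2q-1)/q})$. The gap is $\tilde\Omega(D^{q-1})=\tilde\Omega(n^\gamma)$.

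If $t<r$, take $R=D$, and let $x$ be the largest power of two not exceeding $D^\xi$, where $\xi=\min\{\frac{b-1}{2q-1},\frac13\}$. Then $F_t=\tilde O(D^b)$ and $n=\Theta(D^{2-\xi})$. The gap is $\tilde\Omega(n^{a/(2-\xi)})$. This exponent equals $\gamma$ when $t\ge r/3$ and $3a/5$ otherwise. □

## 5 The proposed solution

### 5.1 The upper and lower bounds of the objective function

We begin with the conservation law. Its second part says that seeds with few active neighbors force many active edges onto few nodes elsewhere.

**Lemma 2 (Conservation).** Take any graph with at most $n$ nodes, with small components allowed, and seeds with $M=\mathrm{vol}(S)>0$.

(a) $\mathbb E\sum_{v\in A}d_A(v)\ge M$.

(b) If $0<\delta\le1/4$ and $\sum_{s\in S}\mathbb E\,d_A(s)\le\delta M$, then

$$\mathbb E\sum_{v\in A}d_A(v)^q\gtrsim\frac{M^q}{(\delta n)^{q-1}}\max\Big\{1,\frac M{\delta n}\Big\}^q.$$

*Proof.* For $v\notin S$ and $u\sim v$, let $\beta_{vu}$ be the probability that $u$ is active and its path contains $v$. Then $\beta_{vu}\le h_v$, and $\beta_{vu}=0$ for $u\in S$. A non-seed $v$ is active exactly when it picks a neighbor whose picks reach $S$ without passing through $v$. Hence $d_vh_v=\sum_{u\sim v}(h_u-\beta_{vu})$, that is,

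$$\sum_{u\sim v}\beta_{vu}=\sum_{u\sim v}(h_u-h_v).\tag{3}$$

Multiply by any numbers $\psi_v$ and sum over $v\notin S$:

$$\sum_{v,u}\psi_v\beta_{vu}+\sum_{uv\in E(G-S)}(h_u-h_v)(\psi_u-\psi_v)=\sum_{v\notin S}d_S(v)(1-h_v)\psi_v.\tag{4}$$

With $\psi\equiv1$ this gives

$$\sum_{v,u}\beta_{vu}=M-\sum_{s\in S}\mathbb E\,d_A(s).\tag{5}$$

Since $\beta_{vu}\le\Pr[u,v\in A]$, part (a) follows.

For (b), put $\psi_v=\min\{1,h_v/(8\delta)\}$ and $W=\{v\notin S:h_v<8\delta\}$. All terms on the left of (4) are nonnegative. The right side is at most $\sum_{v\notin S}d_S(v)h_v/(8\delta)\le M/8$.

Consider adjacent non-seeds $(v,u)$, not both in $W$. If $\psi_v\ge1/2$, then $\beta_{vu}\le2\psi_v\beta_{vu}$. Otherwise $h_v<4\delta$ and $h_u\ge8\delta$, so $\beta_{vu}\le h_v\le2(h_u-h_v)(\psi_u-\psi_v)$. The second case occurs for at most one orientation of an edge. These pairs therefore contribute at most $M/4$ to (5), and the pairs inside $W$ contribute at least $M/2$.

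For $u\in A\cap W$, let $j_u$ be the number of neighbors of $u$ that lie in $W$ and on its path. We have shown that $\mathbb E\sum_{u\in A\cap W}j_u\ge M/2$.

Now sum Lemma 1 over $v\in W$. A lasso is counted once for each node of $W$ among $v_l,\dots,v_{p-1}$. For a fixed path ending at $u=v_p$, the $j_u$ choices of $v_l\in W$ are thus counted at least $1,2,\dots,j_u$ times. Since $\mathbb E|A\cap W|\le8\delta n$, Cauchy–Schwarz gives

$$\mathbb E\sum_{v\in A\cap W}d_A(v)\ \ge\ \mathbb E\sum_{u\in A\cap W}\frac{j_u(j_u+1)}2\ \gtrsim\ \max\Big\{M,\frac{M^2}{\delta n}\Big\}.$$

Hölder's inequality, again with $\mathbb E|A\cap W|\le8\delta n$, proves (b). □

**Exploration.** We reveal the thresholds gradually. Keep a *released* set $X$ and a *pending* set $Y$, initially $\emptyset$ and $S$. A step moves a node $s\in Y$ to $X$, and adds to $Y$ every $u\notin X\cup Y$ with $d_X(u)\ge\theta_u$. The choice of $s$ may depend on the history. The process ends when $Y=\emptyset$, and then $X=A$.

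Write $d'_v=d_v-d_X(v)$ and $M=\sum_{v\in Y}d'_v$, evaluated at the start of a step. Given the history, the numbers $\theta_u-d_X(u)$ for $u\notin X\cup Y$ are independent and uniform on $\{1,\dots,d'_u\}$. So *the remaining process is the same cascade model on $G-X$ with seeds $Y$*.

In particular, releasing $s$ makes each inactive neighbor $u$ pending independently with probability $1/d'_u$. The step removes $d'_s$ from $M$ and adds at most $d'_s$ in expectation. Hence $M$ is a supermartingale.

**Lemma 3 (Fluctuation).** Start from any state with $M=M_0$, and let $\Lambda\ge1$. Then

$$\mathbb E\sum_{\text{steps with }M\le\Lambda}d'_s(d'_s-1)\le10\Lambda M_0,$$

where $s$ denotes the node released in the step.

*Proof.* Put $z=1/(2\Lambda)$ and $\Pi=\prod_{v\in Y}(1-zd'_v)_+$. Consider releasing $s$. Write $d=d'_s$, and let $\Pi_{-s}$ be the product without the factor of $s$.

The factors of the other pending nodes do not decrease. Each inactive neighbor independently contributes a factor of mean at least $1-z$. So the new $\Pi$ has mean at least $\Pi_{-s}(1-z)^d\ge\Pi$.

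If $M\le\Lambda$, then $\Pi_{-s}\ge1/2$ and $dz\le1/2$. The expected increase is then at least

$$\frac12\Big[\binom d2z^2-\binom d3z^3\Big]\ge\frac{d(d-1)}{20\Lambda^2}.$$

Initially $\Pi\ge1-zM_0$, and always $\Pi\le1$. The expected increases therefore sum to at most $zM_0$. □

The next lemma converts motif counts into degree sums. Its proof is in Appendix A.

**Lemma 4 (Motif counts).** Let $Z=\sum_{v\in A}(1+d_A(v))^ad_v^{\,b}$. Then $F_1\lesssim H_q\lesssim F_1$ and $\mathbb EZ\lesssim F_t$.

**Theorem 3 (Upper and lower bounds).** In the model of Section 3, for all $2\le t\le r$ and every seed set,

$$\frac{H_q(S)}{n^\gamma\log n}\lesssim F_t(S)\le F_1(S)\lesssim H_q(S).$$

In particular, $\Gamma_{r,t}(n)=O(n^\gamma\log n)$. For $r=2$, the factor $n^\gamma\log n$ improves to $(n\log n)^{1/3}$.

*Proof.* By Lemma 4 only the first inequality remains. Note that $H_q$ is the expected sum of $d_s^q$ over all steps of the exploration.

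**Case 1 ($r=2$).** Let $\delta=(n\log n)^{-1/3}$ and $M_0=\mathrm{vol}(S)$, and explore in any order. By Lemma 2(a), the seeds contribute $M_0\le2F_2$.

Call the release of a non-seed $s$ *early* if $d_X(s)\le\delta d_s$. Every other released non-seed has $d_s\le d_A(s)/\delta$, so these contribute at most $2F_2/\delta$.

An early node has $1\le\theta_s\le\delta d_s$, and so $d'_s\ge3d_s/4\ge3$. The events $\theta_v\le\delta d_v$ are independent and have probability at most $\delta$. By Chernoff's bound, there are more than $J=\lceil2\delta n\rceil$ early steps with probability at most $e^{-\delta n/3}$. That event contributes at most $n^2e^{-\delta n/3}\lesssim M_0$.

Let $\sum^*$ run over the first $J$ early steps. Each begins at a stopping time, so $\mathbb E\sum^*M\le JM_0$. Apply Lemma 3 to each of the $O(\log n)$ dyadic ranges $\Lambda/2<M\le\Lambda$ to get $\mathbb E\sum^*d_s^2/M\lesssim M_0\log n$. By Cauchy–Schwarz, $\mathbb E\sum^*d_s\lesssim M_0\sqrt{J\log n}$. Altogether,

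$$H_1\lesssim\big(1/\delta+\sqrt{\delta n\log n}\big)F_2\lesssim(n\log n)^{1/3}F_2.$$

**Case 2 ($r\ge3$).** Let $\delta=n^{-\gamma/a}\le1/4$. Call a pending node $s$ *hot* if

$$1+\mathbb E[d_A(s)\mid\text{history}]\ge\delta d_s.$$

Release a hot node whenever there is one. Otherwise release any pending node, and call the step *cold*.

By Jensen's inequality, a hot node satisfies

$$d_s^q\le\delta^{-a}\,\mathbb E[(1+d_A(s))^ad_s^{\,b}\mid\text{history}].$$

Each node is released at most once, so hot nodes contribute at most $\delta^{-a}\mathbb EZ$.

At a cold step, every pending $s$ has $d_s>1/\delta$ and $d'_s\ge3d_s/4\ge3$. In particular $M\ge1/(2\delta)$. The conditional expected number of active neighbors of $s$ in $G-X$ is at most $\delta d_s-d_X(s)\le\delta d'_s$. So Lemma 2(b) applies to $G-X$ with seeds $Y$. Since $Z\ge\sum_{v\in A}d_A(v)^q$, it gives

$$M^q\lesssim\kappa\,\mathbb E[Z\mid\text{history}],\qquad\kappa=(\delta n)^{q-1}\min\{1,\delta^2n\}^q.\tag{6}$$

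Fix a power of two $\Lambda$, and let $\sigma$ be the first cold step with $\Lambda/2<M\le\Lambda$. By (6),

$$\Lambda^q\Pr[\sigma<\infty]\lesssim\kappa\,\mathbb EZ.$$

As $q\ge2$, each cold step in this range has $d_s^q\lesssim\Lambda^{q-2}d'_s(d'_s-1)$. Lemma 3, started at $\sigma$, bounds the conditional expected sum of these terms by $O(\Lambda^q)$. Hence each dyadic range contributes $O(\kappa\,\mathbb EZ)$, and

$$H_q\lesssim(\delta^{-a}+\kappa\log n)\,\mathbb EZ.$$

If $t=r$, then $\delta=n^{-(q-1)/(2q-1)}$ and $\kappa\le(\delta n)^{q-1}=n^\gamma$. If $t<r$, then $\delta=n^{-(2q-1)/(3q+a-1)}$ and $\kappa\le\delta^{3q-1}n^{2q-1}=n^\gamma$. Lemma 4 completes the proof. □

**Remark 1.** Theorems 1 and 3 imply that, on any simple graph with $n$ nodes and from any non-isolated start, $\mathbb E\rho\lesssim(n\log n)^{1/3}\,\mathbb E\lambda$. The Hamming graph shows that the exponent $1/3$ is optimal.

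### 5.2 The algorithm

The function $H_q$ is an ordinary node-weighted influence, so the method of [3, 4] applies:

1. Draw $O(kn\log n/\varepsilon^2)$ RR sets, choosing the root $v$ with probability proportional to $d_v^{\,r-1}$. Each RR set is a random walk stopped at its first repeat.
2. Greedily choose $k$ nodes that cover the most RR sets.

The optimum of $H_q$ is at least a $1/n$ fraction of the total weight. A Chernoff bound and a union bound over seed sets therefore show, as in [4], that the output is a $(1-1/e-\varepsilon)$-approximate maximizer of $H_q$ with probability at least $1-1/n$. The exponent of the running time does not depend on $r$, although there may be $\binom nr$ motifs.

**Theorem 4 (Approximation ratio).** In the model of Section 3, let $S$ be an $\alpha$-approximate maximizer of $H_q$ or of $F_1$ among sets of size $k$. Then $S$ maximizes $F_t$ within a ratio $\Omega(\alpha/(n^\gamma\log n))$. For pairs the ratio is $\Omega(\alpha/(n\log n)^{1/3})$.

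*Proof.* Let $S^*$ maximize $F_t$. Under either hypothesis, Lemma 4 gives $H_q(S)\gtrsim\alpha F_1(S^*)\ge\alpha F_t(S^*)$. Now apply Theorem 3. □

**Remark 2.** For pairs, even an exact maximizer of $F_1$ can lose a factor $\Omega(n^{1/3})$. Take a node $s$ of the Hamming graph, add a disjoint star with $\lceil F_1(\{s\})\rceil-1=O(n^{2/3})$ edges, and set $k=1$. The maximizer of $F_1$ lies in the Hamming graph, while the center of the star activates all of the star's edges.

## 6 Conclusion

When all motifs of a fixed size in an undirected graph are targets, under linear thresholds with weights $1/\text{degree}$, the worst-case sandwich gap is $\tilde\Theta(n^\gamma)$ for every $t\ge\max\{2,r/3\}$. This includes majority and unanimity at every size, and all thresholds $t\ge2$ for $r\le6$.

For $2\le t<r/3$ we have only placed the exponent between $\frac35(t-1)$ and $\gamma<\frac23(t-1)$. Our lower bounds concern the gap, and do not exclude better ratios from other algorithms. We have not treated the independent cascade model.

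## A Proof of Lemma 4

**The bound $F_1\lesssim H_q$.** By (3) and $\beta_{vu}\le h_v$, we have $(Ph)_v\le2h_v$ at non-seeds. The same holds trivially at seeds.

Let $T$ be a tree on $r$ nodes with a distinguished node $o$. For a homomorphism $\phi:T\to G$, put

$$\Delta(\phi)=\prod_{i\in T}d_{\phi(i)}^{\deg_T(i)-1}\le\sum_{i\in T}d_{\phi(i)}^{\,r-2}.$$

The inequality holds because the exponents sum to $r-2$. The $T$-indexed walk rooted at $i$ and started at $\phi(i)$ produces $\phi$ with probability $1/(d_{\phi(i)}\Delta(\phi))$. Hence

$$\sum_\phi h_{\phi(o)}\le\sum_{i\in T}\sum_vd_v^{\,q}\,(P^{\mathrm{dist}(i,o)}h)_v\le r2^rH_q.$$

Summing over $T$ and $o$ bounds $F_1$.

**The bound $\mathbb EZ\lesssim F_t$.** We prove this for $1\le t\le r$. The case $t=1$ is the remaining claim $H_q\lesssim F_1$.

An active node $v$ with $d_A(v)\ge2r$ is the center of a spanning star in $\gtrsim d_A(v)^ad_v^{\,b}$ activated motifs, and a motif has at most $r$ centers. Every other active node contributes $O(d_v^{\,b})$ to $Z$. It therefore suffices to prove $H_b\lesssim F_t$.

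*Case 1 ($b\ge1$).* For a connected set $B$ with fewer than $r$ nodes, let $\partial B$ be its set of outside neighbors. Every component of $G$ has at least $r$ nodes, so

$$|\partial B|\ge\max\{1,\mathrm{vol}(B)/r-r\}\gtrsim\mathrm{vol}(B).$$

Let $\Phi_j=\sum_B\mathrm{vol}(B)^b\Pr[B\subseteq A]$, summed over connected sets of size $j$. Thus $\Phi_1=H_b$.

For $u\in\partial B$, setting $\theta_u=1$ can only enlarge $A$, so $\Pr[B\cup\{u\}\subseteq A]\ge\Pr[B\subseteq A]/d_u$. Also $\mathrm{vol}(B\cup\{u\})^b/d_u\ge\mathrm{vol}(B)^{b-1}$. Summing over $B$ and $u$ gives $\Phi_{j+1}\gtrsim\Phi_j$ for $j<t$.

Finally, adding an outside neighbor $b$ times shows that a connected $t$-set $B$ lies in $\gtrsim\mathrm{vol}(B)^b$ motifs. A motif contains at most $2^r$ such sets. Hence $F_t\gtrsim\Phi_t\gtrsim H_b$.

*Case 2 ($b=0$).* Call a component of $G[A]$ *large* if it has at least $r$ nodes, and *small* otherwise. Every node and edge of a large component lies in a fully active motif, so their expected number is $O(F_r)$. Every component contains a seed. Thus $H_0=\mathbb E|A|\lesssim F_r+|S|$, and it remains to prove $|S|\lesssim F_r$.

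Call a node *heavy* if its degree is at least $2r^2$, and *light* otherwise. Run the exploration, releasing only light nodes, until all pending nodes are heavy. Let $X,Y$ be the resulting sets.

Apply Lemma 2(a) to $G-X$ with seeds $Y$, and add the edges between $X$ and $Y$. This shows that the components of $G[A]$ meeting $Y$ have at least $\mathrm{vol}(Y)/2$ edges in conditional expectation. The small ones among them have at most $r^2|Y|/2\le\mathrm{vol}(Y)/4$ edges. Hence

$$\mathbb E\,\mathrm{vol}(Y)\lesssim F_r.$$

Heavy seeds belong to $Y$, so there are $O(F_r)$ of them.

For a light seed, let $L$ be its component in the subgraph induced by the light nodes. If $|L|\ge r$, the seed lies in a motif of light nodes. That motif is fully active with probability at least $(2r^2)^{-r}$, so there are $O(F_r)$ such seeds.

If $|L|<r$, then $L$ has a heavy neighbor, and $L\subseteq X$ with probability at least $(2r^2)^{-r}$. The set $X$ depends only on the thresholds of light nodes. Given these, a heavy node $u$ belongs to $Y$ with probability at least $d_X(u)/d_u$. The number of these components $L$ is therefore

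$$\lesssim\mathbb E\sum_{u\text{ heavy}}d_X(u)\le\mathbb E\,\mathrm{vol}(Y)\lesssim F_r.$$

Each holds fewer than $r$ seeds. This proves $|S|\lesssim F_r$. □
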